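\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\KL}{D_{\textup{KL}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the Convergence of Explore-Improve-Supervise:\\
A Short Proof for Turn-based Zero-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Explore-Improve-Supervise (EIS) method of Shah, Somani, Xie and Xu for
turn-based zero-sum games. Their theorem states that random sampling, Monte Carlo Tree
Search and nearest neighbor regression together learn the equilibrium value and Boltzmann
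policy to accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-(d+4)})$ transitions in
dimension $d$. We give a short self-contained proof. A deterministic induction over the
search tree and one application of Hoeffding's inequality replace the concentration theory
of non-stationary bandits. With one exponent in the exploration bonus set to zero, the same
proof gives $\widetilde O(\varepsilon^{-(d+2)})$.
\end{abstract}

\section{Introduction}

AlphaGo Zero~\cite{agz} learns by repeating two steps. A tree search sharpens the current
value and policy at some positions, and a regression extends the result to all positions.
Shah, Somani, Xie and Xu~\cite{ssxx} formalized this loop as the EIS method. Their
convergence theorem has a generic form \cite[Theorem~2]{ssxx}, which assumes that the
modules of EIS behave well, and a concrete form \cite[Theorem~8, formally
Theorem~14]{ssxx}, for random sampling, Monte Carlo Tree Search (MCTS) and nearest
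neighbors. The generic form is a brief induction. The difficulty lies in the concrete form,
and chiefly in the search, where the returns seen at a node depend on the past decisions of
every node below it.

\medskip
\noindent{\bf Our Contributions.}
We prove both forms (Theorems~\ref{thm:generic} and~\ref{thm:main}). The new proof is that
of the concrete form, and it rests on one observation. If the bonus keeps the index of the
best action above the value of a node, then every action had an index above that value when
it was last played. This inequality already bounds from below the sum of the returns that
the action has produced, and such sums are all that MCTS passes up the tree. We never need
to know how often a suboptimal action is played. The resulting bound holds at all sampled
states at once, so the regression step is deterministic too.

The argument covers every bonus proportional to $t^\theta/\sqrt n$ with $0\le\theta<1/2$.
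The exponent $\theta=1/4$ used in~\cite{ssxx} gives their rate
$\widetilde O(\varepsilon^{-(d+4)})$. The exponent $\theta=0$ gives
$\widetilde O(\varepsilon^{-(d+2)})$, the order of the lower bound stated in
\cite[Theorem~4]{ssxx}, which we neither use nor reprove.

One clause of the formal statement in~\cite{ssxx} needs a correction. It says that the
constant in the sample bound is independent of the contraction factor $\rho$. We prove this
when $\rho$ is bounded away from zero or the number of iterations exceeds a constant. We
show that it is false for a single iteration with $\rho\to0$.

\medskip
\noindent{\bf Related Work.}
Tree search with upper confidence bounds is due to Kocsis and Szepesv\'ari~\cite{ks}. The
version used by EIS was analyzed by Shah, Xie and Xu~\cite{sxx}, who propagate polynomial
tail bounds through a hierarchy of non-stationary bandits. Extensions to random
transitions~\cite{comer,tran} follow the same plan. Polynomial bonuses also appear
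in~\cite{auger}, and Kong and Indelman~\cite{ki} give a gap-free analysis with a burn-in
period and depth-dependent exponents.

The closest precedent for our treatment of the search is the ``modified UCT'' of Coquelin
and Munos~\cite[Theorem~1]{cm}. From it we take two ideas: let the bonus grow geometrically
with the height of a node, and run the induction on a single good event. Their proof,
written for binary maximization trees with rewards at the leaves, bounds a pseudo-regret by
counting suboptimal plays and uses two families of martingale bounds. Optimism and the
last-play argument are standard in bandit theory~\cite{acf,slivkins}. The use of averaging
as a sup-norm non-expansion in value iteration goes back to Gordon~\cite{gordon}. For Markov
decision processes, Zhao and Lai~\cite{zl} reach the exponent $d+2$ by nearest neighbor
Q-learning.

\medskip
\noindent{\bf Comparison with Prior Work.}
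The only earlier proof of the concrete theorem that we know is the original one. It imports
the concentration theorem of~\cite{sxx}, indicates how to adapt it to games, and integrates
the tail to bound each label in expectation. It then regains uniformity by a second
concentration argument over many labels per cell. For the policy it uses the log-sum,
Pinsker and reverse Pinsker inequalities.

Here Lemma~\ref{lem:tree} replaces the imported theorem and its adaptation. The second
concentration argument disappears, and one line of Jensen's inequality handles the policy.
By tracking realized returns, Lemma~\ref{lem:tree} also avoids the pseudo-regret, the
counting and the martingales of~\cite{cm}. Finally, the constants in~\cite{sxx} depend on
the smallest action gap in the tree, which need not be bounded below over a continuous state
space. No gap enters our bounds.

\medskip
\noindent{\bf Organization.}
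Section~\ref{sec:game} fixes the model and Section~\ref{sec:eis} recalls the generic method.
Section~\ref{sec:modules} describes the concrete modules, and Section~\ref{sec:main} states
the main result. The appendices contain the proofs.

\section{Turn-based Markov Games and Their Equilibrium}\label{sec:game}

The state space is a compact set $\mS\subset\mathbb R^d$, split into the states of a
maximizing player and those of a minimizing player. The action set $\mA$ has $A<\infty$
elements. Playing $a$ at $s$ leads to a deterministic state $s\circ a$ and yields an
independent reward in $[-R_{\max},R_{\max}]$ with mean $\bar r(s,a)$. Each such call to the
simulator counts as one transition. The discount factor is $\gamma\in[0,1)$, and
$\Vm=R_{\max}/(1-\gamma)$.

The Bellman operator is
\[
(\mT V)(s)=\max_{a\in\mA}\big\{\bar r(s,a)+\gamma V(s\circ a)\big\},
\]
with $\min$ in place of $\max$ at the minimizer's states. It is a $\gamma$-contraction in
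$\|\cdot\|_\infty$, and the equilibrium value $V^*$ is its bounded fixed point. Put
$Q^*(s,a)=\bar r(s,a)+\gamma V^*(s\circ a)$, so that $|V^*|,|Q^*|\le\Vm$. For a temperature
$\tau>0$, the target policy is $P^*_\tau(a|s)\propto\exp(\pm Q^*(s,a)/\tau)$. Throughout,
$\pm$ means $+$ at the maximizer's states and $-$ at the minimizer's.

\section{EIS: The Generic Method}\label{sec:eis}

EIS maintains a model $f_l=(V_l,\pi_l)$. In iteration $l$, the \emph{exploration} module
generates states $s_1,\dots,s_{n_l}$, each from the preceding one alone. The
\emph{improvement} module uses $f_{l-1}$ to attach a label
$(\hat V(s_i),\hat\pi(\cdot|s_i))$ to each state. The \emph{supervised learning} module fits
$f_l$ to the labels.

For $u,w>0$, call a random model \emph{$(u,w)$-accurate} if $\E\|V-V^*\|_\infty\le u$ and
$\E\,\KL(\pi(\cdot|s)\|P^*_\tau(\cdot|s))\le w$ for all $s$. Call a label $(u,w)$-accurate
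if the corresponding bounds hold at its own state. The three properties postulated
in~\cite{ssxx} read as follows.
\begin{enumerate}
\item[(P1)] For any $\zeta_v,\zeta_p\in(0,1)$, a query at a fixed state, with a
$(u,w)$-accurate model and a suitable finite budget, returns a
$(\zeta_vu,\zeta_pw)$-accurate label.
\item[(P2)] There are constants $c_v,c_p$, and for each $(u,w)$ there are finite
\emph{representative} sets of states, such that $(u,w)$-accurate labels on a training set
containing a representative set yield a $(c_vu,c_pw)$-accurate model.
\item[(P3)] From any initial state, exploration covers some representative set for $(u,w)$
in expected time at most $B(u,w)<\infty$.
\end{enumerate}

\begin{thm}[{\cite[Theorem~2]{ssxx}}]\label{thm:generic}
Assume \textup{(P1)--(P3)}, let $f_0$ be $(u_0,w_0)$-accurate, and let $\rho\in(0,1)$. The
parameters of EIS can be chosen so that $f_L$ is $(u_0\rho^L,w_0\rho^L)$-accurate for every
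$L$.
\end{thm}

We include the proof for completeness. It is the induction of~\cite{ssxx}, and nothing below
depends on it.

\section{Implementation: The Three Modules}\label{sec:modules}

The assumptions are those of~\cite{ssxx}. Fix a metric under which $\mS$ is compact, and let
$N(h)$ be the $h/2$-covering number.

\begin{assumption}\label{as:lip}
$V^*$ is $L_v$-Lipschitz, and $P^*_\tau(a|\cdot)$ is $L_p$-Lipschitz for each $a\in\mA$.
\end{assumption}

\begin{assumption}\label{as:cells}
There is $c_0>0$ such that, for each $h>0$, $\mS$ is partitioned into $N(h)$ cells of
diameter at most $h$, each of probability at least $c_0/N(h)$ under the uniform
distribution.
\end{assumption}

\subsection{Improvement Module: MCTS}

A query at $s$ takes a value model $V$, a depth $D$, a budget $m$, an exponent
$\theta\in[0,1/2)$ and weights $b_k$. Its tree has one node for each action sequence of
length at most $D$, and we use the same symbol for a node and the state it reaches from $s$.
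Leaves have height $0$ and the root has height $D$. An edge $(x,a)$ has the height of $x$.

A \emph{play} of the edge $(x,a)$ draws a reward $r$, visits the child $x\circ a$, and
returns $r$ plus $\gamma$ times the return of that visit. Let $S_{x,a}(n)$ be the sum of the
returns of its first $n$ plays. A \emph{visit} to a leaf $x$ returns $V(x)$. A visit to a
node $x$ of height $1\le k<D$ plays an edge with the largest \emph{index}
\[
\pm\frac{S_{x,a}(n_a)}{n_a}+b_k\frac{t^\theta}{\sqrt{n_a}}
\]
and passes on its return. Here $n_a$ counts the earlier plays of $(x,a)$, $t=\sum_an_a$, and
an untried action has index $+\infty$.

Each edge at the root is played $m$ times, and $\hat Q(s,a)=S_{s,a}(m)/m$. The label is
$\hat V(s)=\max_a\hat Q(s,a)$ (the minimum for the minimizer) and
$\hat\pi(a|s)\propto\exp(\pm\hat Q(s,a)/\tau)$. This is \cite[Algorithm~2]{ssxx} with search
depth $H=D-1$. From now on write
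\[
p=\tfrac12+\theta,\qquad q=\frac1{1-p},\qquad W=(3A)^D .
\]
Thus $q=4$ for $\theta=1/4$, and $q=2$ for $\theta=0$.

\begin{prop}\label{prop:mcts}
Given $\eta,\beta\in(0,1)$, set
\[
\Lambda=(q+1)\log\frac{W}{\eta\beta},\qquad
m=\big\lceil\Lambda(W/\eta)^q\big\rceil,\qquad
b_k=2\Vm\Lambda^{1-p}(3A)^{k-1}.
\]
For any state $s$ and any $V$ with $\|V\|_\infty\le\Vm$, the query uses at most
$2\Lambda W^{q+1}\eta^{-q}$ transitions and has $|\hat Q|\le\Vm$. With probability at least
$1-\beta$,
\[
\max_a|\hat Q(s,a)-Q^*(s,a)|\le\gamma^D\|V-V^*\|_\infty+\eta\Vm .
\]
\end{prop}

\subsection{Supervised Learning Module: Nearest Neighbors}

Take the partition of mesh $h$. At a state $s$, the new model $(V,\pi)$ is the average of
the labels in the cell of $s$. Put $c=4A^2e^{2\Vm/\tau}$.

\begin{prop}\label{prop:nn}
Suppose that Assumption~\ref{as:lip} holds and every cell contains a training state. Let
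$\Delta=\max_{i,a}|\hat Q(s_i,a)-Q^*(s_i,a)|$. Then for all $s\in\mS$,
\[
|V(s)-V^*(s)|\le\Delta+L_vh,\qquad
\KL\big(\pi(\cdot|s)\,\|\,P^*_\tau(\cdot|s)\big)\le\frac{4\Delta}{\tau}+\frac c4L_p^2h^2 .
\]
\end{prop}

\subsection{Exploration Module: Uniform Sampling}

Draw independent uniform states until each of the $N=N(h)$ cells contains one. In the
terminology of~\cite{ssxx}, the sample is $(h,K)$-representative with $K=1$. Let $n$ be the
number of draws. A union bound over the cells, followed by a sum over the integers $t\ge0$,
gives
\begin{equation}\label{eq:cover}
\P(n>t)\le N(1-c_0/N)^t,\qquad \E\,n\le N^2/c_0 .
\end{equation}

\section{Main Result: Convergence and Sample Complexity}\label{sec:main}

\subsection{The Guarantee}

As in~\cite{ssxx}, start from $V_0=0$ and use in iteration $l$ the mesh
\[
h_l=\min\Big\{\frac{\xi_l}{L_v},\frac{\sqrt{\xi_l/2}}{L_p}\Big\},
\qquad\text{where }\xi_l=\frac{\Vm\rho^l}{4}.
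\]
Let $N_l=N(h_l)$ and $\nu=(q+1)\log(3A)/\log(1/\gamma)$, with $\nu=0$ if $\gamma=0$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:cells} hold, and let $\rho\in(0,1)$, $\tau>0$ and
$\theta\in[0,1/2)$. The search parameters can be chosen so that EIS with the modules of
Section~\ref{sec:modules} has the following properties for all $L\ge1$ and
$\delta\in(0,1)$.
\begin{enumerate}
\item The model after $L$ iterations obeys
\[
\E\|V_L-V^*\|_\infty\le\Vm\rho^L,\qquad
\E\sup_{s\in\mS}\KL\big(\pi_L(\cdot|s)\,\|\,P^*_\tau(\cdot|s)\big)\le\frac{c\Vm}{4}\rho^L .
\]
\item With probability at least $1-\delta$, these iterations use at most
\begin{equation}\label{eq:ours}
C\rho^{-\nu}\sum_{l=1}^L\rho^{-ql}\,N_l\,\log\frac{2N_l}{\rho^l}\,\log\frac{2N_lL}{\delta}
\end{equation}
transitions, where $C$ depends only on $A,\gamma,\Vm,c_0$ and $\theta$.
\item Let $\mS$ be the unit cube with a metric given by a norm. For a fixed game and fixed
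$\rho,\tau,\theta$, both expected errors are brought below $\varepsilon\le1/2$ at a cost
that is, with probability at least $1-\delta$,
\[
O\Big(\varepsilon^{-(d+q)}\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}\Big).
\]
\end{enumerate}
\end{thm}

\subsection{Recovering the Original Statement}

Item~1 implies item~1 of \cite[Theorem~14]{ssxx}, which has the supremum outside the
expectation and the larger constant $4A^4e^{2\Vm/\tau}$ in place of $c$. Item~3 with
$\theta=1/4$ gives their item~3 with two fewer logarithms. In both papers the implied
constant absorbs $c$ and the Lipschitz constants. Their item~2, stated for $\tau<1$, is the
bound
\begin{equation}\label{eq:theirs}
\frac{c'}{\tau^2}\log\frac1{\tau\rho}\,
\sum_{l=1}^L\rho^{-4l}\,N_l'\,\log\frac{N_l'}{\rho^l}\,\log N_l'\,\log\frac L\delta,
\qquad N_l'=N(c_4\rho^l).
\end{equation}
Choose $c_4\le\min\{\Vm/(4L_v),\sqrt{\Vm/8}/L_p\}$, so that $N_l\le N_l'$. To keep the
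logarithms in~\eqref{eq:theirs} from vanishing, take $c_4$ so small that $N(c_4)\ge2$, and
let $L/\delta\ge2$. Then
\[
\log\frac{2N_l}{\rho^l}\le2\log\frac{N'_l}{\rho^l},\qquad
\log\frac{2N_lL}{\delta}\le5\log N_l'\,\log\frac L\delta,\qquad
\frac1{\tau^2}\log\frac1{\tau\rho}\ge\log\frac1\tau .
\]
So for each given $\rho$ and any $\theta\le1/4$, \eqref{eq:ours} implies~\eqref{eq:theirs}
term by term, with $c'$ proportional to $\rho^{-\nu}$.

It is also asserted in~\cite{ssxx} that $c'$ does not depend on $\rho$. For $\rho$ bounded
away from zero, this follows from the comparison just made. For $\rho\le1/2$, take
$\theta=0$. The sum in~\eqref{eq:ours} is then at most twice its last term, and
$\rho^{-\nu-2L}\le\rho^{-4L}$ once $L\ge\nu/2$. Hence a single $c'$ serves all
$\rho\in(0,1)$ and all $L\ge\nu/2$. Some restriction of this kind is necessary.

\begin{prop}\label{prop:rho}
There is a game satisfying Assumptions~\ref{as:lip} and~\ref{as:cells}, with
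$N(h)=O(h^{-2})$ as $h\to0$, for which the following holds. Run one iteration from $V_0=0$,
with any search parameters, any mesh and any required number $K$ of states per cell, breaking
ties by a fixed order on $\mA$. If $\E\|V_1-V^*\|_\infty\le\Vm\rho$, and at most $M$
transitions are used with probability at least $1/2$, then $M=\Omega(\rho^{-7})$ as
$\rho\to0$.
\end{prop}

For this game, \eqref{eq:theirs} with $L=1$, $\delta=1/2$ and constants independent of
$\rho$ would give $M=\widetilde O(\rho^{-6})$.

\section{Conclusion}

Once the reward sums on all edges are close to their means, an iteration of EIS is $D$ steps
of value iteration up to a small deterministic error. This explains its convergence, and it
shows that one label per cell is enough. The gap between the exponents $d+4$ and $d+2$ can be
closed by tuning the bonus, without replacing any module. Like the original, our concrete
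result is confined to deterministic transitions and turn-based play.

\appendix
\section*{Appendices}

\section{A Preliminary Fact}

{\bf Hoeffding's inequality}~\cite{hoeffding}. If $r_1,\dots,r_n$ are independent, lie in
$[-R,R]$ and have mean $\bar r$, then for every $\Lambda>0$,
\[
\P\Big(\Big|\sum_{i\le n}(r_i-\bar r)\Big|>2R\sqrt{n\Lambda}\Big)\le2e^{-2\Lambda}.
\]

\section{Proof of Theorem~\ref{thm:generic}}

\begin{proof}
We may assume $c_v,c_p\ge1$. Suppose the claim holds for $f_{l-1}$, and put
$(u,w)=(u_0\rho^l/c_v,\,w_0\rho^l/c_p)$. Explore until a representative set for $(u,w)$ is
covered, which happens almost surely by (P3). Condition on the explored states, which are
independent of $f_{l-1}$. By (P1) with $\zeta_v=\rho/c_v$ and $\zeta_p=\rho/c_p$, the labels
are $(u,w)$-accurate. By (P2), the claim holds for $f_l$.
\end{proof}

\section{Proof of Proposition~\ref{prop:mcts}}

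Since $R_{\max}+\gamma\Vm=\Vm$, all returns and all functions $\mT^kV$ are bounded by $\Vm$
in absolute value. In particular $|\hat Q|\le\Vm$. For an edge $(x,a)$ of height $k$, let
$\mu_{x,a}=\bar r(x,a)+\gamma(\mT^{k-1}V)(x\circ a)$. The following lemma involves no
probability.

\begin{lem}\label{lem:tree}
Let $b_1\ge2\Vm$ and $b_{k+1}=3Ab_k$. Suppose that on every edge $(x,a)$, and for every $n$
up to its number of plays, the sum of the first $n$ rewards is within $b_1n^p$ of
$n\bar r(x,a)$. Then on every edge of height $k$, for the same range of $n$,
\begin{equation}\label{eq:edge}
|S_{x,a}(n)-n\mu_{x,a}|\le b_kn^p .
\end{equation}
\end{lem}

\begin{proof}
For $k=1$ this is the hypothesis. Assume~\eqref{eq:edge} at a height $k<D$, and let $x$ be a
node of that height. We take $x$ to be a maximizer's node; otherwise negate the returns and
values at $x$. Put $v=(\mT^kV)(x)=\max_a\mu_{x,a}$.

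Consider an action with $\mu_{x,a}=v$. After $n\ge1$ plays, its average return is at least
$v-b_kn^{p-1}$ by~\eqref{eq:edge}. Its bonus is at least $b_kn^{p-1}$, because $x$ has had at
least $n$ visits. So its index is never below $v$. Therefore \emph{every action has index at
least $v$ at the moment it is chosen}.

Now suppose that $x$ has had $t$ visits, of which $n_a\ge1$ chose the action $a$. Apply the
last statement to the latest of these and multiply by $n_a-1$:
\[
S_{x,a}(n_a-1)-(n_a-1)v\ \ge\ -b_kt^\theta\sqrt{n_a-1}\ \ge\ -b_kt^p .
\]
This is also true if $n_a=1$. The latest return itself is at least
$v-2\Vm\ge v-b_kt^p$. In the other direction, \eqref{eq:edge} and $\mu_{x,a}\le v$ give
$S_{x,a}(n_a)-n_av\le b_kt^p$. Hence
\[
|S_{x,a}(n_a)-n_av|\le2b_kt^p .
\]
Summing over $a$, the first $t$ returns of $x$ add up to within $2Ab_kt^p$ of $tv$. On the
edge that leads into $x$, the error after $t$ plays is thus at most
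$b_1t^p+2\gamma Ab_kt^p\le b_{k+1}t^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mcts}]
Note that $\Lambda\ge1$, so $b_1\ge2\Vm$ and $m\le2\Lambda(W/\eta)^q$. The query uses
$ADm\le Wm$ transitions, which gives the stated cost.

No edge is played more than $m$ times. We may therefore draw $m$ independent rewards for each
edge in advance and reveal them in order. There are at most $DA^D\le W/2$ edges. By
Hoeffding's inequality and a union bound, every centered partial sum of length $n\le m$, on
every edge, is at most $2\Vm\sqrt{n\Lambda}$ in absolute value, except with probability
\[
Wme^{-2\Lambda}\le(W/\eta)^{q+1}\,2\Lambda e^{-2\Lambda}
\le(W/\eta)^{q+1}e^{-\Lambda}\le\beta .
\]
Such a sum is also always at most $2\Vm n$ in absolute value. The cases $n\le\Lambda$ and
$n\ge\Lambda$ show that $\min\{n,\sqrt{n\Lambda}\}\le n^p\Lambda^{1-p}$. So outside the
exceptional event Lemma~\ref{lem:tree} applies, and at the root it gives
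\[
|\hat Q(s,a)-\mu_{s,a}|\le b_Dm^{p-1}\le\Vm W(\Lambda/m)^{1/q}\le\eta\Vm .
\]
Finally, $|\mu_{s,a}-Q^*(s,a)|\le\gamma^D\|V-V^*\|_\infty$ because $\mT$ is a
$\gamma$-contraction that fixes $V^*$.
\end{proof}

\section{Proof of Proposition~\ref{prop:nn}}

\begin{proof}
Let $s_i$ lie in the cell of $s$. Maximum and minimum are $1$-Lipschitz in the sup norm, so
$|\hat V(s_i)-V^*(s_i)|\le\Delta$. Also $|V^*(s_i)-V^*(s)|\le L_vh$. Averaging over the cell
proves the first bound.

Write $\pi=\pi(\cdot|s)$ and $P=P^*_\tau(\cdot|s)$, and let $\bar P$ be the average of the
$P^*_\tau(\cdot|s_i)$ over the cell. Replacing $Q^*$ by $\hat Q$ changes the numerator and
the denominator of a Boltzmann probability by a factor of at most $e^{\Delta/\tau}$ each.
Hence $\pi\le e^{2\Delta/\tau}\bar P$. Jensen's inequality, used as in the standard
comparison of the KL and $\chi^2$ divergences~\cite{gs}, gives
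\[
\KL(\pi\|P)\le\log\sum_a\frac{\pi(a)^2}{P(a)}
\le\frac{4\Delta}\tau+\log\sum_a\frac{\bar P(a)^2}{P(a)}
=\frac{4\Delta}\tau+\log\Big(1+\sum_a\frac{(\bar P(a)-P(a))^2}{P(a)}\Big).
\]
Now use $\log(1+z)\le z$, $|\bar P(a)-P(a)|\le L_ph$ and $1/P(a)\le Ae^{2\Vm/\tau}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\sigma=\min\{1,\Vm\}$, and let $D\ge2$ be the least integer with
$\gamma^D\le\sigma\rho/4$. In iteration $l$, tune the search as in
Proposition~\ref{prop:mcts} with
\[
\eta_l=\frac{\sigma\rho^l}4,\qquad\beta_l=\frac{c_0\eta_l}{2N_l^2}.
\]
Value labels are bounded by $\Vm$, hence so is every $V_l$, and the proposition always
applies.

\medskip
\noindent{\bf Step 1. Errors.}
Suppose that $\E\|V_{l-1}-V^*\|_\infty\le\Vm\rho^{l-1}$, as is true for $l=1$. Let
$\Delta_l\le2\Vm$ be the largest error of $\hat Q$ in iteration $l$. Given $V_{l-1}$ and the
$n_l$ sampled states, the probability that some query violates the error bound of
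Proposition~\ref{prop:mcts} is at most $n_l\beta_l$. By~\eqref{eq:cover},
\[
\E\Delta_l\le\gamma^D\Vm\rho^{l-1}+\eta_l\Vm+2\Vm\beta_l\,\E n_l
\le3\eta_l\Vm=3\sigma\xi_l .
\]
Proposition~\ref{prop:nn} now gives
$\E\|V_l-V^*\|_\infty\le3\xi_l+\xi_l=\Vm\rho^l$, which closes the induction. It also gives
\[
\E\sup_s\KL\big(\pi_l(\cdot|s)\,\|\,P^*_\tau(\cdot|s)\big)
\le\Big(\frac{12\sigma}\tau+\frac c8\Big)\xi_l\le c\,\xi_l ,
\]
because $12\sigma/\tau\le12\Vm/\tau\le3e^{2\Vm/\tau}\le3c/4$. This proves item~1.

\medskip
\noindent{\bf Step 2. Transitions.}
Let $C$ denote constants depending only on $A,\gamma,\Vm,c_0,\theta$. Since
$D\le2+\log(4/(\sigma\rho))/\log(1/\gamma)$, we have $W^{q+1}\le C\rho^{-\nu}$. In iteration
$l$ it follows that $\Lambda\le C\log(2N_l/\rho^l)$, so one query costs at most
$C\rho^{-\nu}\rho^{-ql}\log(2N_l/\rho^l)$. By~\eqref{eq:cover} and a union bound, with
probability at least $1-\delta$,
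\[
n_l\le\Big\lceil\frac{N_l}{c_0}\log\frac{N_lL}\delta\Big\rceil\qquad\text{for all }l\le L .
\]
Multiplying and summing over $l$ proves item~2.

For item~3, take the least $L\ge1$ with $c\Vm\rho^L/4\le\varepsilon$. As $c\ge4$, both
expected errors are at most $\varepsilon$. Moreover $\rho^{-L}=O(1/\varepsilon)$ and
$N_l=O(\rho^{-dl})$. The two logarithms in~\eqref{eq:ours} are therefore
$O(\log\frac1\varepsilon)$ and $O(\log\frac1{\varepsilon\delta})$, and the remaining
geometric sum is $O(\varepsilon^{-(d+q)})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rho}}

This appendix is not needed for Theorem~\ref{thm:main}. The example hides a reward at the end
of a secret path, as in the lower bound of Kearns, Mansour and Ng~\cite{kmn}.

\begin{proof}
\noindent{\bf Step 1. The game.}
Let $\mA=\{0,1\}$ and $\gamma=2^{-1/14}$. The state space consists of three far-apart unit
squares in the plane, named $0$, $1$ and $*$, with the sup metric truncated at $1$. Each has
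coordinates $(x,y)\in[0,1]^2$, and we write $x=0.x_1x_2\ldots$ in binary. The minimizer owns
the square $*$. There either action leads to the square $x_1$ and replaces $x$ by
$0.x_2x_3\ldots$. The maximizer owns the squares $j\in\{0,1\}$. There either action leads to
$*$ with $x$ unchanged, and the action $a\ne j$ is called \emph{wrong}.

A wrong move pays $0$ and sets $y$ to $0$. Any other move pays $0$ and replaces $y$ by
$y/\gamma$ if $y\le\gamma$, and pays $y$ and sets $y$ to $0$ if $y>\gamma$. The Bellman
equation is solved by $V^*=y$, and $Q^*$ equals $0$ for wrong moves and $y$ for the others.
So Assumption~\ref{as:lip} holds. Square grids give Assumption~\ref{as:cells} and
$N(h)=O(h^{-2})$.

\medskip
\noindent{\bf Step 2. The lower bound.}
Put $u=\Vm\rho$, with $\rho$ small. As $V_1$ is constant on cells, the accuracy requirement
forces $y$ to vary by at most $2u$ on each cell. Fix a cell containing a state with $y=4u$.
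All its states have $y\le6u$; call such states \emph{low}.

A simulation from a low root can earn a nonzero reward at time $t\ge0$ only if
$\gamma^{t+1}<6u$ and no move so far was wrong. The maximizer makes at least
$\lfloor t/2\rfloor\ge k:=\lfloor7\log_2(1/(6u))\rfloor$ moves at times $1,\dots,t$, and the
first $k$ of them must spell the digits $x_1,\dots,x_k$ of the root.

Since $V_0=0$, a query plays action sequences that do not depend on $x$ until it first sees a
nonzero reward. Imagine the queries continued forever at independent uniform roots. For each
$i$, the probability that the $i$-th simulation has a low root and is the first in its query
to earn a nonzero reward is at most $2^{-k}$. Thus, with probability at least
$1/2-M2^{-k}$, the run ends within $M$ transitions and every low root gets the value label
$0$. In that case $V_1=0$ on the fixed cell, and the error is at least $4u$. Hence
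$u\ge4u(1/2-M2^{-k})$, which gives $M\ge2^k/4\ge(6u)^{-7}/8$.
\end{proof}

\end{document}
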